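# Average versus Maximum in Nonmonotone BFGS Algorithms: An Exponential Separation of Worst-Case Rates on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonmonotone line search compares the trial value either with the maximum of the last $N+1$ function values or with a weighted average of past values. We show that this choice changes the complexity of the BFGS method with backtracking. Consider strongly convex quadratics of any dimension whose Hessian, relative to the initial matrix, has spectrum in $[\ell,L]$ with $L\ge1$. With the average rule, relative accuracy $\varepsilon$ is reached in $O(\sqrt{L/\ell}\,(1+\log_+\ell)\log(1/\varepsilon))$ iterations. With the maximum rule and $N\ge2$, the worst case over spectra in $[1,L]$ is $\Theta(NL\log(1/\varepsilon))$ for large $L$ and $\varepsilon\le L^{-3}$. It is attained on problems with bounded condition number, on which the average rule needs only $O(\log L)$ iterations per digit. For $N=1$ the lower bound holds with $L^{2/3}$ in place of $NL$. We assume an Armijo constant below $1/2$ and a backtracking factor at most $1/2$. The separation persists locally for the modified BFGS algorithms designed for nonconvex problems.

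*2020 Mathematics Subject Classification.* 90C53; 90C30; 90C60

*Keywords.* BFGS method, nonmonotone line search, worst-case complexity, continued fraction

## 1. Introduction

We are concerned with the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is smooth with gradient $g$, and with quasi-Newton iterations

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k=-g_k. \tag{1}$$

Here $g_k=g(x_k)$, $\alpha_k$ is a steplength, and $B_k$ is a positive definite matrix. The usual way to generate $B_k$ is the BFGS update. It can fail on nonconvex functions [5], and Li and Fukushima [11] restored global convergence by shifting the secant equation.

The steplength is commonly found by backtracking until

$$f(x_k+\alpha_kd_k)\le f_k^{\rm ref}+\sigma\alpha_kg_k^Td_k. \tag{2}$$

The Armijo rule takes $f_k^{\rm ref}=f_k:=f(x_k)$. Two nonmonotone choices are in wide use. The *maximum rule* of Grippo, Lampariello and Lucidi [8], with memory $N$, is

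$$f_k^{\rm ref}=\max\{f_j:\ \max(0,k-N)\le j\le k\}. \tag{3}$$

The *average rule* of Zhang and Hager [17] starts from $f_0^{\rm ref}=f_0$ and $Q_0=1$, and sets

$$Q_{k+1}=\eta_kQ_k+1,\qquad f_{k+1}^{\rm ref}=\frac{\eta_kQ_kf_k^{\rm ref}+f_{k+1}}{Q_{k+1}},\qquad 0\le\eta_k\le\eta<1. \tag{4}$$

Xiao, Sun and Wang [16] combined the Li–Fukushima update with (3). Amini, Bahrami and Amiri [1] used (4) instead and added a scale factor to the update. Both algorithms are proved to satisfy $\liminf\|g_k\|=0$, yet the experiments in [1] show a large difference between the rules. With the same update, (3) takes 854 iterations on the quadratic QF1 and (4) takes 201. On the extended Freudenstein–Roth function the counts are 288 and 28. This raises the question whether the rules differ by more than a constant factor.

The theory known to us does not distinguish them. For gradient-related directions, both rules give R-linear convergence on strongly convex functions [4, 17] and $O(\varepsilon^{-2})$ complexity on nonconvex functions [3, 7]. With exact line searches on a quadratic, BFGS reduces to the conjugate gradient method [12], but backtracking destroys this equivalence. The explicit BFGS rates in [10, 14, 15] concern unit steps or monotone searches. Their bounds grow at least linearly with the condition number or depend on the dimension.

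We answer the question for strongly convex quadratics. Suppose that the Hessian $A$ satisfies $\ell B_0\preceq A\preceq LB_0$ with $L\ge1$, and put $\kappa=L/\ell$ and $\log_+=\max\{\log,0\}$. For the parameter range (7) below, which contains the values used in [1], we prove the following.

* The average rule reaches relative accuracy $\varepsilon$ in $O(\sqrt\kappa\,(1+\log_+\ell)\log(1/\varepsilon))$ iterations, in every dimension (Theorem 3.6). For $\kappa\ge2$ this is, up to the factor $1+\log_+\ell$, the best dimension-free bound possible for methods that move in the span of the preconditioned gradients [13, §2.1.4].
* For large $L$ and $\varepsilon\le L^{-3}$, the maximum rule can need $\Omega(NL\log(1/\varepsilon))$ iterations if $N\ge2$, and $\Omega(L^{2/3}\log(1/\varepsilon))$ if $N=1$. This happens with $\kappa$ bounded by a constant (Theorem 4.2). For $N\ge2$ and $\ell\ge1$ the bound is sharp in $N$, $L$ and $\varepsilon$ (Proposition 3.7).

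Thus, on a well-conditioned quadratic, an initial matrix that is too small by a factor $L$ costs at most a factor of order $\log L$ under (4). Under (3) it can cost a factor of order $L$. Corollary 4.3 transfers the separation to the algorithms of [1] and [16] near a nondegenerate minimizer of a possibly nonconvex function.

Both results come from one scalar recursion for a resolvent of the BFGS matrix. For exact line searches it is the classical Stieltjes continued fraction of the conjugate gradient method [9]. The upper bound counts its oscillations in the manner of Sturm, and the lower bound runs it backwards. We also use Fletcher's observation [6] that the update keeps the relative spectrum in any interval containing $1$, and the standard trace identity [2].

Section 2 states the algorithms. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

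## 2. The Nonmonotone Scaled BFGS Algorithms

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The update of [1] is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\tau\frac{y_k^*y_k^{*T}}{s_k^Ty_k^*}, \tag{5}$$

where, for constants $\bar C\ge0$ and $\mu>0$,

$$y_k^*=y_k+t_ks_k,\qquad t_k=\bar C\|g_k\|^\mu+\max\Big\{0,-\frac{s_k^Ty_k}{\|s_k\|^2}\Big\}. \tag{6}$$

Throughout, the Armijo constant $\sigma$, the backtracking factor $\rho$ and the scale $\tau$ are fixed, with

$$0<\sigma<\tfrac12,\qquad 0<\rho\le\tfrac12,\qquad 0<\tau\le1. \tag{7}$$

**Algorithms AVG and MAX**

**Input.** A point $x_0$ and a symmetric positive definite matrix $B_0$.

**Step 0.** Set $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise compute $d_k$ from (1).

**Step 2.** Compute $f_k^{\rm ref}$ from (4) in Algorithm AVG, and from (3) in Algorithm MAX.

**Step 3.** Let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ that satisfies (2), and set $x_{k+1}=x_k+\alpha_kd_k$.

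**Step 4.** Compute $B_{k+1}$ from (5), increase $k$ by one, and return to Step 1.

**Remark 2.1.** For $\bar C>0$, AVG is the algorithm of [1], and MAX with $\tau=1$ is that of [16]. The experiments in [1] use $\sigma=0.38$, $\rho=0.46$, $\tau=0.1$, $\eta_k=0.2$ and $N=5$.

**Remark 2.2.** On a strongly convex function, $\bar C=0$ gives $y_k^*=y_k$, and then $\tau=1$ gives the classical BFGS update. The experiments in [1] take $\bar C=0$ whenever $\|g_k\|>10^{-2}$.

Given a minimizer $x^*$ with value $f^*$, let $k_{\rm avg}(\varepsilon)$ and $k_{\max}(\varepsilon)$ be the first index at which the respective algorithm satisfies $f_k-f^*\le\varepsilon(f_0-f^*)$. The letters $c$ and $C$ denote positive constants that depend only on $\sigma,\rho,\tau$.

## 3. Convergence Analysis

The following assumptions are in force in this section.

**(H1)** $f(x)=f^*+\frac12(x-x^*)^TA(x-x^*)$ with $A$ symmetric positive definite, and $\bar C=0$.

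**(H2)** $\ell B_0\preceq A\preceq LB_0$, where $\ell>0$ and $L\ge1$.

Put $\kappa=L/\ell$ and $a=\min\{1,\tau\ell\}$. We use the variables

$$w_k=A^{1/2}(x_k-x^*),\qquad M_k=\tau A^{1/2}B_k^{-1}A^{1/2},$$

$$e_k=\|w_k\|^2=2(f_k-f^*),\qquad R_k=2(f_k^{\rm ref}-f^*).$$

For $w_k\ne0$ define

$$u_k=\frac{M_kw_k}{\|M_kw_k\|},\quad r_k=u_k^Tw_k>0,\quad \Lambda_k=w_k^TM_kw_k,\quad \nu_k=\frac{\Lambda_k}{r_k^2},\quad \theta_k=1-\frac{\alpha_k\nu_k}{\tau}.$$

Then $M_kw_k=\nu_kr_ku_k$ and $w_{k+1}=w_k-(1-\theta_k)r_ku_k$. In particular, $\theta_k=0$ means that the line search is exact. The test (2) reads

$$e_{k+1}=e_k-(1-\theta_k^2)r_k^2\le R_k-2\sigma(1-\theta_k)r_k^2. \tag{8}$$

Under both rules, $R_k\ge e_k$ and $R_k$ is nonincreasing. Since $\sigma<\frac12$, every trial step with $0<1-\theta\le1$ satisfies (8) strictly. Hence

$$\alpha_k=1\quad\text{or}\quad 1-\theta_k\ge\rho. \tag{9}$$

For the average rule, $1\le Q_{k+1}\le1/(1-\eta)$ gives

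$$e_{k+1}\le R_{k+1}\le R_k-(1-\eta)(R_k-e_{k+1}). \tag{10}$$

With $P_k=I-u_ku_k^T$, the update (5) and its inverse become

$$M_{k+1}^{-1}=M_k^{-1}-\frac{w_kw_k^T}{\Lambda_k}+u_ku_k^T,\qquad M_{k+1}=P_kM_kP_k+u_ku_k^T. \tag{11}$$

By the second formula and induction, $aI\preceq M_k\preceq LI$. Since $\nu_k=\|M_kw_k\|^2/\Lambda_k$, it follows that

$$\nu_k\le L,\qquad ae_k\le\Lambda_k\le Lr_k^2. \tag{12}$$

A *state* is a pair $(M,w)$ of a symmetric positive definite matrix and a vector, considered up to an orthogonal change of basis. Dimension zero is allowed. To each state we attach the function

$$F(z)=w^TM(M-zI)^{-1}w.$$

Note that $F(0)=\|w\|^2$, and that $F$ is nonnegative and nondecreasing to the left of the spectrum. For $\nu,r>0$, the *extension of $(M',w')$ by $(\nu,r)$* is the state

$$M=\begin{pmatrix}\nu+w'^TM'w'/r^2&-w'^TM'/r\\ -M'w'/r&M'\end{pmatrix},\qquad w=\begin{pmatrix}r\\ w'\end{pmatrix}. \tag{13}$$

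This matrix is positive definite, and $Mw=(\nu r,0)$. Conversely, in the decomposition $\mathbb Ru_k\oplus u_k^\perp$, the relation $M_kw_k=\nu_kr_ku_k$ shows that $(M_k,w_k)$ is the extension of a state $(M_k',w_k')$ by $(\nu_k,r_k)$. By (11),

$$M_{k+1}=1\oplus M_k',\qquad w_{k+1}=(\theta_kr_k,\,w_k'),\qquad F_{k+1}(z)=F_k'(z)+\frac{\theta_k^2r_k^2}{1-z}. \tag{14}$$

A prime always refers to the smaller state and never denotes a derivative.

**Lemma 3.1.** *Let $(M,w)$ be the extension (13), and put $\Lambda=\nu r^2$. For real $z$ outside the spectrum of $M'$ define*

$$S(z)=\nu-z-\frac{zF'(z)}{r^2}.$$

*Then $z$ is an eigenvalue of $M$ exactly when $S(z)=0$. The matrix $M$ has as many eigenvalues below $z$ as $M'$ if $S(z)>0$, and one more if $S(z)<0$. If $S(z)\neq0$, then*

$$w^TM^2(M-zI)^{-1}w=\Lambda+zF=\frac{\nu^2r^2}{S},\qquad F=\frac{\nu(r^2+F')}{S},\qquad r^2+F'=\frac{\Lambda F}{\Lambda+zF}. \tag{15}$$

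*Proof.* We use the identity $\lambda^2/(\lambda-z)=\lambda+z\lambda/(\lambda-z)$. Applied to $M'$, it shows that $S(z)$ is the Schur complement of $M'-zI$ in $M-zI$. The statements about eigenvalues follow from the law of inertia.

The first diagonal entry of $(M-zI)^{-1}$ is $1/S$, and $Mw=(\nu r,0)$. Together with the same identity for $M$, this gives the first formula in (15). The second follows from $\nu-S=z(r^2+F')/r^2$, and is immediate for $z=0$. Dividing the second by the first gives the third. ∎

Let $\beta=1-(1-\eta)/4$. An *epoch* of Algorithm AVG is a set of consecutive iterations $\{i,\dots,j\}$ with $R_j\ge\beta R_i$. Its *interior* is $J=\{i+1,\dots,j-1\}$.

**Lemma 3.2.** *Let $c_1=8+9/(8\rho\sigma)$ and $c_2=4(c_1+2)$. Every epoch satisfies*

$$\sum_{k\in J}r_k^2\le c_1R_i,\qquad \sum_{k\in J}\frac1{\Lambda_k}\le\frac{c_2}{aR_i}. \tag{16}$$

*Proof.* By homogeneity we may take $R_i=1$. From (10), $\sum_{k=i}^{j-1}(R_k-e_{k+1})\le\frac14$. With (8) and $R_k\ge\frac34$, this gives

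$$\tfrac12\le e_k\le1\quad(i<k\le j),\qquad \sum_{k\in J}(1-\theta_k)r_k^2\le\frac1{8\sigma}. \tag{17}$$

Put $\psi_k=F_k(-1)$, so that $0\le\psi_k\le e_k$ and $\psi_k<\Lambda_k$. The last formula in (15) gives $r_k^2+F_k'(-1)\ge\psi_k$. Therefore (14) yields

$$\psi_{k+1}\ge\psi_k-r_k^2,\qquad \psi_{k+1}\ge\tfrac12\theta_k^2r_k^2.$$

We claim that

$$r_k^2\le8(\psi_{k+1}-\psi_k)+\frac9\rho(1-\theta_k)r_k^2.$$

If $1-\theta_k\ge\rho$, this follows from the first of the two inequalities. Otherwise $\theta_k>\frac12$, and $\alpha_k=1$ by (9). Then $r_k^2\le8\psi_{k+1}$ and $\psi_k\le\Lambda_k=\tau(1-\theta_k)r_k^2$, which again gives the claim. Summing over $J$ and using (17) proves the first bound in (16).

Next put $V_k=w_k^TM_k^{-1}w_k\le e_k/a$. The matrix $M_k^{-1}-w_kw_k^T/\Lambda_k$ annihilates $u_k$, so (11) gives

$$V_{k+1}=V_k-\frac{e_k^2}{\Lambda_k}+\theta_k^2r_k^2.$$

Since $\theta_k^2r_k^2=r_k^2+e_{k+1}-e_k$, summation yields $\sum_Je_k^2/\Lambda_k\le1/a+c_1+1$. The second bound follows from $e_k\ge\frac12$. ∎

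**Lemma 3.3.** *Every set $I$ of $m$ iterations satisfies*

$$\Big(\sum_{k\in I}r_k^2\Big)\Big(\sum_{k\in I}\frac1{\Lambda_k}\Big)\ge\frac{m^2}{L}. \tag{18}$$

*In particular, the interior of an epoch has at most $\sqrt{c_1c_2L/a}$ elements.*

*Proof.* Use $r_k^2\ge\Lambda_k/L$, the Cauchy–Schwarz inequality and (16). ∎

When $\ell$ is large, this bound is of order $\sqrt L$ instead of $\sqrt\kappa$. The difficulty is that inexact steps can create eigenvalues of $M_k$ between $1$ and $\tau\ell$. The next two lemmas control their effect.

Assume that $\tau\ell>4$, so that $a=1$. Fix $z\in(\tau\ell/2,\tau\ell)$ that is not an eigenvalue of any $M_k$. Then $z>2$, and by (14) $z$ is not an eigenvalue of any $M_k'$. Call iteration $k$ *turning* if $S_k(z)<0$, and *regular* if $S_k(z)>0$.

**Lemma 3.4.** *If $\tau\ell>4$, the number of turning iterations among $0,\dots,k-1$ is at most $2\sum_{j<k}e_j/\Lambda_j$.*

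*Proof.* Let $n_j(\zeta)$ and $n_j'(\zeta)$ count the eigenvalues of $M_j$ and $M_j'$ below $\zeta$, and put $\xi_j=n_j-n_j'$. By interlacing, $\xi_j(\zeta)\in\{0,1\}$. Taking traces in (11) and using (14), we find

$$\int_0^\infty\xi_j(\zeta)\frac{d\zeta}{\zeta^2}=\operatorname{tr}M_j^{-1}-\operatorname{tr}(M_j')^{-1}=\frac{e_j}{\Lambda_j}.$$

For $1<\zeta\le z$ we have $n_0(\zeta)=0$ and $n_{j+1}(\zeta)=n_j'(\zeta)+1$. Hence

$$\sum_{j<k}\xi_j(\zeta)=k-n_k(\zeta),$$

which is nonincreasing on $(1,z]$. By Lemma 3.1, its value at $z$ is the number $s$ of turning iterations. Thus

$$\sum_{j<k}\frac{e_j}{\Lambda_j}\ge s\int_1^z\frac{d\zeta}{\zeta^2}\ge\frac s2. \qquad ∎$$

**Lemma 3.5.** *If $\tau\ell>4$, a run of consecutive regular iterations in the interior of an epoch has length at most $C\sqrt\kappa\log\ell$.*

*Proof.* Take $R_i=1$, and write $F_k=F_k(z)$ and $\omega=\sqrt{z/L}\le1$. At a regular iteration, (15) gives $\Lambda_k+zF_k>0$. By (14) and (15),

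$$F_{k+1}\le\frac{\Lambda_kF_k}{\Lambda_k+zF_k}-r_k^2=F_k-\frac{zF_k^2}{\Lambda_k+zF_k}-r_k^2. \tag{19}$$

This has three consequences:

(a) $F_{k+1}\le F_k-r_k^2$.

(b) If $F_kF_{k+1}>0$, then $1/F_{k+1}\ge1/F_k+z/\Lambda_k$.

(c) $F_{k+1}\le F_k-\frac\omega2|F_k|$.

The first two are immediate. For (c), if $zF_k\le\Lambda_k$, the decrease in (19) is at least $zF_k^2/(2\Lambda_k)+\Lambda_k/L\ge\omega|F_k|$. If $zF_k>\Lambda_k$, it is at least $F_k/2$.

Let $m=\lceil1/\omega\rceil$ and $\delta=1/(2c_2z)$. By (16) and (18), any $m$ iterations of the run satisfy

$$\sum\frac z{\Lambda_k}\ge\frac1{c_1},\qquad\sum r_k^2\ge2\delta. \tag{20}$$

Since $F_k$ decreases, the run splits into five consecutive groups, possibly empty, on which $F_k$ lies in

$$(c_1,\infty),\quad[\delta,c_1],\quad(-\delta,\delta),\quad[-c_1,-\delta],\quad(-\infty,-c_1).$$

In the first and last groups, $1/F_k$ stays in an open interval of length $1/c_1$. By (b) and (20), each has at most $m$ elements. The same holds for the middle group by (a) and (20). By (c), each of the other two has at most $1+\log(c_1/\delta)/\log(1+\omega/2)$ elements. The lemma follows from $1/\omega\le\sqrt{2\kappa/\tau}$ and $2<z<\ell$. ∎

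We can now prove the main result of this section.

**Theorem 3.6.** *Assume (H1), (H2) and (7). For every $x_0$ and every $\varepsilon\in(0,\frac12]$,*

$$k_{\rm avg}(\varepsilon)\le\frac{C}{1-\eta}\,\sqrt\kappa\,(1+\log_+\ell)\,\log\frac1\varepsilon. \tag{21}$$

*Proof.* Suppose that $e_k>\varepsilon e_0$ for all $k<\bar k$. Group these indices according to the integer $p$ for which $\beta^{p+1}<R_k/R_0\le\beta^p$. Each group is an epoch. Since $R_k\ge e_k>\varepsilon R_0$, the number $E$ of groups satisfies

$$E\le1+\frac4{1-\eta}\log\frac1\varepsilon.$$

If $\tau\ell\le4$, then $L/a\le4\kappa/\tau$, and Lemma 3.3 gives $\bar k\le CE\sqrt\kappa$.

Let $\tau\ell>4$. Then $e_k/\Lambda_k\le1$ for all $k$. By (16), each epoch contributes at most $c_2+2$ to $\sum e_k/\Lambda_k$. By Lemma 3.4, there are at most $2(c_2+2)E$ turning iterations before $\bar k$. Remove them, together with the endpoints of all epochs. At most $(2c_2+5)E$ runs remain, and Lemma 3.5 applies to each. Hence $\bar k\le CE\sqrt\kappa\log\ell$. ∎

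The only properties of the line search used above are $R_0=e_0$ and (8)–(10). Without (10), a much weaker bound remains.

**Proposition 3.7.** *Assume (H1), (H2), (7) and $\ell\ge1$. For $\varepsilon\in(0,\frac12]$,*

$$k_{\max}(\varepsilon)\le C(N+1)L\log\frac1\varepsilon.$$

*Proof.* Put $D_k=(1-\theta_k)r_k^2=\alpha_k\Lambda_k/\tau$. By (9) and (12), $D_k\ge\rho\Lambda_k/L\ge\rho\tau e_k/L$. Moreover,

$$e_{k+1}-e_k\le(1-\theta_k)D_k\le LD_k/\tau.$$

Thus $e_{k+1}\le2LD_k/(\rho\tau)$, and (8) gives $(1+\sigma\rho\tau/L)e_{k+1}\le R_k$. Since $R_k$ is nonincreasing, (3) implies $R_{k+N+1}\le R_k/(1+\sigma\rho\tau/L)$. ∎

## 4. Worst-Case Examples

The maximum rule allows the function value to fall very low and then return almost to its old level. We construct a quadratic on which this happens repeatedly, in cycles of three steps:

1. An overshooting step climbs almost to the reference value.
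2. An exact step removes the component of $w_k$ in the eigenspace of $M_k$ for the eigenvalue $1$.
3. A second exact step falls to the start of the next cycle.

After an exact step, the first coordinate in (14) is zero and plays no further role. We discard such coordinates.

Let $h,p\ge4$ and $K>0$ satisfy

$$216\,hK^2\le\lambda^2,\qquad\text{where }\lambda=hp. \tag{22}$$

Put $z_-=\lambda/2$ and $z_+=3\lambda/2$. For $T>0$, call a state *$T$-small* if its spectrum lies in $(z_-,z_+)$ and $|F(z_\pm)|\le5T/K^2$. Such a state has $\|w\|^2\le F(z_-)\le5T/K^2$.

**Lemma 4.1.** *Assume (22), and let $K$ exceed a suitable absolute constant. For every $T$-small state $X_3$ there are states $X_0,X_1,X_2$ with the following properties. The state $X_0$ is $T$-small, and $\dim X_0=\dim X_3+2$. Three steps with*

$$(\nu_0,\theta_0)=(\lambda,-K),\qquad(\nu_1,\theta_1)=(h,0),\qquad(\nu_2,\theta_2)=(p,0)$$

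*lead from $X_0$ through $X_1$ and $X_2$ to $X_3$. Moreover,*

$$e_1=T,\qquad\frac T{2K^2}\le r_0^2\le\frac T{K^2},\qquad\frac Th\le r_1^2\le\frac{2T}h,\qquad r_2^2\ge\frac T2. \tag{23}$$

*Proof.* By scaling, take $T=1$. All implied constants in this proof are absolute.

*The third step.* For $r_2^2\in[\frac12,1]$, let $X_2$ be the extension of $X_3$ by $(p,r_2)$. At each $z\in\{1,2,z_-,z_+\}$ we have $|F_3(z)|/r_2^2\le10/K^2$ and $|p-z|\ge z/2$. At these points Lemma 3.1 gives

$$S_2(z)=(p-z)\big(1+O(K^{-2})\big),\qquad F_2(z)=\frac{p\,r_2^2}{p-z}\big(1+O(K^{-2})\big). \tag{24}$$

Hence $M_2$ has one eigenvalue in $(2,z_-)$ and all others in $(z_-,z_+)$. In particular, $e_2\le F_2(1)\le2e_2$.

*The second step.* Put $r_1^2=F_2(1)/(h-1)$, and let $X_1$ be the extension of $X_2$ by $(h,r_1)$. Then $S_1(1)=0$, so $1$ is an eigenvalue of $M_1$.

The number $e_1=e_2+r_1^2$ depends continuously on $r_2$ and lies in $[e_2,\frac53e_2]$, where $r_2^2\le e_2\le r_2^2+5/K^2$. It is below $1$ at $r_2^2=\frac12$ and at least $1$ at $r_2^2=1$. Choose $r_2$ so that $e_1=1$. Then $hr_1^2=r_1^2+F_2(1)\in[1,2]$.

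At $z=z_\pm$, (24) yields

$$S_1(z)=h-z+\frac{z(p-1)(h-1)}{z-p}\big(1+O(K^{-2})\big)=\frac{(z-1)(\lambda-z)}{z-p}+O(\lambda K^{-2}).$$

Thus $S_1(z_-)\ge\lambda/4$ and $S_1(z_+)\le-\lambda/4$. By Lemma 3.1, $M_1$ has exactly one eigenvalue outside $(z_-,z_+)$, and it must be $1$. In a suitable basis,

$$M_1=1\oplus M',\qquad w_1=(-t,w'),\qquad 0\le t\le1,$$

where the spectrum of $M'$ lies in $(z_-,z_+)$.

*The first step.* At $z=z_\pm$, the first formula in (15) gives

$$\big|w'^TM'^2(M'-zI)^{-1}w'\big|=\Big|\frac{h^2r_1^2}{S_1(z)}+\frac{t^2}{z-1}\Big|\le\frac{8h+4}\lambda\le\frac{9h}\lambda.$$

All terms in the spectral expansion of the quadratic form on the left have the same sign, and $M'\succ\frac\lambda2I$. The function $F'$ of $(M',w')$ therefore satisfies

$$|F'(z_\pm)|\le\frac{18h}{\lambda^2}\le\frac1{12K^2}.$$

In particular, $t^2=1-F'(0)\ge\frac12$.

Put $r_0=t/K$, and let $X_0$ be the extension of $(M',w')$ by $(\lambda,r_0)$. By (14), a step with $\theta_0=-K$ takes $X_0$ to $X_1$. Since $|F'(z_\pm)|\le r_0^2/6$, we have $S_0(z_-)\ge\lambda/4$ and $S_0(z_+)\le-\lambda/4$. So the spectrum of $M_0$ lies in $(z_-,z_+)$. Finally, (15) gives $|F_0(z_\pm)|\le4\cdot\frac76r_0^2\le5/K^2$. ∎

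**Theorem 4.2.** *Assume (7), and let $\bar C=0$ and $B_0=I$. There are $c>0$ and $L_0$, depending only on $\sigma,\rho,\tau$, with the following property. For all $L\ge L_0$, $N\ge1$ and $0<\varepsilon\le L^{-3}$, there are a dimension $n$, a quadratic on $\mathbb R^n$ whose Hessian has spectrum in $[\rho^2L/3,\,L]$, and a starting point such that*

$$k_{\max}(\varepsilon)\ge\begin{cases}c\,NL\log(1/\varepsilon),&N\ge2,\\ c\,L^{2/3}\log(1/\varepsilon),&N=1.\end{cases} \tag{25}$$

*On the same quadratic, from every starting point,*

$$k_{\rm avg}(\varepsilon)\le\frac C{1-\eta}\log L\,\log\frac1\varepsilon.$$

*Proof.* The last statement is Theorem 3.6 with $\kappa=3/\rho^2$. We prove (25).

*Parameters.* Let $\mathcal A=\{\tau\rho^{-j}:j\ge0\}$. If $\nu_k\in\mathcal A$, the exact steplength $\tau/\nu_k$ is one of the trial values. Make the following choices.

* Let $h$ be the smallest element of $\mathcal A$ that is at least $2/\sigma$ if $N\ge2$, and at least $L^{2/3}$ if $N=1$.
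* Let $p$ be the largest element of $\mathcal A$ for which $\lambda=hp$ satisfies $3\lambda/(2\rho)\le\tau L$.
* Let $\alpha_*$ be the largest power of $\rho$ not exceeding $\tau/\sqrt{216h}$, and put $K=\alpha_*\lambda/\tau-1$.

For large $L$, the hypotheses of Lemma 4.1 hold and $h\ge2/\sigma$. If $N\ge2$, then $h\le C$ and $K\ge cL$. If $N=1$, then $cL^{2/3}\le K\le h$. In both cases $K<L/2$. Define

$$b=\max\Big\{1,\Big\lfloor\frac{N+1}3\Big\rfloor\Big\},\quad q=\Big(1-\frac4K\Big)^{1/b},\quad T_i=q^{i+b},\quad m=\Big\lfloor\frac{bK}{15}\log\frac1\varepsilon\Big\rfloor.$$

Note that $N\le3b+1\le4b$.

*The quadratic.* Starting from the state of dimension zero, apply Lemma 4.1 with $T=T_{m-1},\dots,T_0$ in turn. This is possible because a $T_{i+1}$-small state is $T_i$-small. Call the result $(M',w')$.

Choose $\nu\in\mathcal A\cap[\lambda,\lambda/\rho]$, put $r^2=1-\|w'\|^2\ge\frac12$, and let $(M,w)$ be the extension of $(M',w')$ by $(\nu,r)$. Since $|zF'(z)|$ decreases for $z\ge z_+$,

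$$S(z_-)\ge\frac\lambda2-\frac{5\lambda}{K^2}>0,\qquad S(z_+/\rho)\le-\frac\lambda{2\rho}+\frac{15\lambda}{K^2}<0.$$

Thus the spectrum of $M$ lies in $(z_-,z_+/\rho)$. By the choice of $p$, the matrix $A=M/\tau$ has spectrum in $[\rho^2L/3,L]$. Take $f(x)=\frac12x^TAx$ and $x_0=A^{-1/2}w$. Then the initial state is $(M,w)$, and $n=2m+1$.

The intended run starts with an exact step from $e_0=1$. Cycle $i$, for $0\le i<m$, consists of iterations $3i+1$, $3i+2$ and $3i+3$. By (23),

$$\frac{T_i}{2K^2}\le e_{3i+1}\le\frac{5T_i}{K^2},\qquad e_{3i+2}=T_i,\qquad\Big(1-\frac2h\Big)T_i\le e_{3i+3}\le T_i. \tag{26}$$

All intended steplengths are powers of $\rho$. It remains to show that backtracking selects them.

*The reference values.* During cycle $i$, the window in (3) contains only indices at least $3(i-b)$. Hence $R_k\le T_{i-b-1}=q^{i-1}$ if $i>b$, and $R_k\le1$ otherwise. In both cases, for large $K$,

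$$R_k\le q^{i-b}=(1-4/K)^{-2}T_i\le(1+9/K)T_i. \tag{27}$$

Now let $k=3i+1$. If $i<b$, the window contains $e_0=1$. If $i\ge b$ and $N\ge2$, it contains $e_{3(i-b)+2}=q^i$. If $i\ge1$ and $N=1$, it contains $e_{3i}\ge(1-2/K)q^i$. Therefore

$$R_{3i+1}\ge(1-2/K)q^i>(1+2/K)T_i. \tag{28}$$

*The line searches.* The left side of (8) minus the right side is convex in the steplength and nonpositive at zero. It therefore suffices to show that the intended step $\alpha_k$ is accepted and that $\alpha_k/\rho$ is rejected.

For $k=3i+1$, the required margin is $2\sigma(K+1)r_k^2\le2T_i/K$, so the step is accepted by (28). The next larger trial has $\theta\le-2K$. Its value is at least $4K^2r_k^2\ge2T_i$, so it is rejected by (27).

The other steps are exact, and they are accepted because $\sigma<\frac12$. The next larger trial has $\theta=1-1/\rho\le-1$. Its value is at least $e_k$, and its required margin is at least $4\sigma r_k^2$. It is therefore rejected if

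$$R_k-e_k<4\sigma r_k^2.$$

For large $L$, this follows from (23), (26) and (27) in each case:

* For $k=0$, and for $k=3i+2$ with $N=1$, we have $R_k=e_k$.
* For $k=3i+2$ with $N\ge2$, we have $R_k-e_k\le9T_i/K<4\sigma T_i/h\le4\sigma r_k^2$.
* For $k=3i+3$, we have $R_k-e_k\le(9/K+2/h)T_i<2\sigma T_i\le4\sigma r_k^2$.

Thus Algorithm MAX produces the intended run, and every acceptance and rejection is strict.

*The iteration count.* For large $K$ we have $q\ge\exp(-5/(bK))$ and $q^b\ge\frac12$. By (26), every $k\le3m$ satisfies

$$e_k\ge\frac{q^m}{4K^2}>L^{-2}\varepsilon^{1/3}\ge\varepsilon.$$

Hence $k_{\max}(\varepsilon)>3m$, which gives (25). ∎

Finally we restore the shift (6) and allow a general objective.

**Corollary 4.3.** *Assume (7), and let $\bar C\ge0$ and $\mu>0$ be arbitrary. Let $f$ be $C^2$, not necessarily convex, with $g(x^*)=0$ and $A=\nabla^2f(x^*)\succ0$. Put $f^*=f(x^*)$ and fix $\varepsilon\in(0,\frac12]$.*

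*(i) If (H2) holds, then (21) holds with $2C$ in place of $C$ for all $x_0$ in a neighborhood of $x^*$. The neighborhood depends on $f$, $B_0$, $\varepsilon$ and the parameters.*

*(ii) If $B_0=I$ and $A$ is the matrix constructed in Theorem 4.2 for admissible $L,N,\varepsilon$, then (25) holds on an open set of starting points whose closure contains $x^*$.*

*Proof.* Let $\delta=\|x_0-x^*\|$, substitute $x=x^*+\delta\xi$, and divide $f-f^*$ by $\delta^2$. This leaves the tests (2) and the matrices $B_k$ unchanged. As $\delta\to0$, the rescaled objective tends to $\frac12\xi^TA\xi$ in $C^2$ on bounded sets. While the rescaled iterates stay bounded, $g_k\to0$ and eventually $s_k^Ty_k>0$, so $t_k\to0$.

(i) Suppose that the bound fails along a sequence $x_0\to x^*$. Pass to a subsequence on which $\xi_0$ converges. Assume inductively that $\xi_k$, $B_k$ and the rescaled reference value converge, with $\lim\xi_k\ne0$ and $\lim B_k\succ0$.

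In the limit, trial steps with $0<1-\theta\le1$ are strictly acceptable. Hence $\alpha_k$ eventually takes finitely many values, and we may assume that it is constant. The data at index $k+1$ then converge along a further subsequence, and the limits satisfy (8)–(11).

The proof of Theorem 3.6 applies to this limiting run. It therefore reaches accuracy $\varepsilon/2$ within twice the bound (21). Late members of the subsequence reach accuracy $\varepsilon$ at the same index, which is a contradiction.

(ii) The run in Theorem 4.2 is homogeneous in $x_0$. Its first $3m$ iterations involve finitely many strict inequalities, including $e_k>\varepsilon e_0$. They persist when $\delta$ is small and $\xi_0$ is close to the normalized starting point of that run. ∎

## 5. Conclusions

For BFGS with backtracking, the two standard nonmonotone rules have different worst-case complexities on quadratics. By (10), the average rule keeps a fixed share of every decrease. This is enough for the conjugate gradient rate, up to a logarithm of the scaling error when the initial matrix is too small. The maximum rule can give back almost all of a decrease. With memory $N\ge2$ and at high accuracy, it can need order $NL$ iterations per digit on problems where the average rule needs $O(\log L)$. This gives a worst-case justification for the replacement of (3) by (4) made in [1].

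The examples are specially constructed and their dimension is proportional to the number of iterations, so we do not claim that they describe typical runs. For nonquadratic functions the results are local. For $N=1$, the exact order between $L^{2/3}$ and $L$ is not determined here.
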